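\documentclass[12pt,twoside]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm,dsfont,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage[T1]{fontenc}

\newtheorem{Theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{Lemma}{Lemma}
\newtheorem{Definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{Corollary}{Corollary}

\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\one}{\mathds 1}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\eps}{\varepsilon}
\newcommand{\Risk}{\mathit{Risk}}
\newcommand{\Reg}{\mathit{Regret}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{\textbf{Optimal Stochastic Regret for Online Survival Analysis}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Fernandez, Gaillard, de Vilmarest and Wintenberger showed that Online Newton Step has logarithmic stochastic regret on a stream of censored data with log-linear hazard. Their theorem needs a non-degenerate design, and its coefficient of $\log n$ exceeds $d^2e^{5B}$, where $d$ is the dimension and $B$ bounds the product of the parameter and covariate norms. In the same model, we remove the design assumption and lower this coefficient to $(1+\eps)d/2$ for any $\eps>0$, using a ridge-penalized likelihood. The main additive term has order $e^{B/2}(\lambda+\log(2/\varrho))$, where $\lambda$ is the arrival rate and $1-\varrho$ the confidence level. We prove that no algorithm can improve the constant $d/2$ or the order of this term. This determines the minimax stochastic regret up to constant factors above an explicit sample size.

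\smallskip
\noindent\textit{Keywords: online learning, survival analysis, stochastic regret, minimax lower bounds, regularized likelihood.}
\end{abstract}

\section{Introduction}
Survival analysis studies the time to an event, such as a relapse or a breakdown, when some individuals leave the study before their event is seen. A basic model gives an individual with covariates $x\in\mathbb R^d$ the hazard $\exp(\theta^{*\top}x)$, and the task is to learn $\theta^*$ from such right-censored records.

Online convex optimization is a natural framework when individuals keep entering and leaving. Before each period $(t-1,t]$ the learner chooses $\theta_t$ in a convex set $\Theta$. It then pays the negative log-likelihood $\ell_t(\theta_t)$ of what is observed during the period. This formulation is due to Fernandez, Gaillard, de Vilmarest and Wintenberger \cite{FGVW}. For Poisson arrivals of intensity $\lambda$, their Theorem~2 bounds the stochastic regret
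\[
\Risk_n:=\sum_{t=1}^nL_t(\theta_t)-\min_{\theta\in\Theta}\sum_{t=1}^nL_t(\theta)
\]
of Online Newton Step (ONS) \cite{HAK}, where $L_t$ is the expectation of $\ell_t$ given the past. Their bound is logarithmic in $n$, but it requires an eigenvalue condition on the design. Moreover, if $B$ is the product of the bounds on $\|\theta\|$ and $\|x\|$, its coefficient of $\log n$ at failure probability $4\varrho$ is at least $d^2e^{5B}(\lambda+\log(2/\varrho))$.

In this paper we find the optimal form of that theorem. For each $\eps\in(0,1]$ we give an algorithm, SurvRidge, which needs no design condition and satisfies, with probability $1-\varrho$,
\[
\Risk_n\le(1+\eps)\frac d2\log(1+\lambda n)+\mathcal O_\eps\Big(e^{B/2}\big(\lambda+\log(2/\varrho)\big)+d^{1+\eps}\Big).
\]
The same bound holds for the realized regret. Thus the exponential constant multiplies neither $\log n$ nor $d$, and its exponent drops from $5B$ to $B/2$. Our second contribution is a set of lower bounds, which match the constant $d/2$ and the order of the exponential term. In particular, although the model is well specified, every algorithm can be forced to have linear regret until about $e^{B/2}\log(2/\varrho)$ individuals have arrived.

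Several lines of work are related. The analysis of \cite{FGVW} rests on the stochastic exp-concavity of Wintenberger \cite{Win}. For arbitrary sequences, MetaGrad \cite{MetaGrad}, SurvONS \cite[Theorem~3]{FGVW} and the method of Kamijima and Ito \cite{KI} tolerate rounds of poor curvature. Their worst-case bounds multiply $d\log n$ by a gradient bound, which here is exponential in $B$. The bound of de Vilmarest and Wintenberger \cite{VW} for the Kalman recursion in logistic regression also has an exponential factor in front of $d\log n$, and a burn-in that depends on the design. In logistic bandits, Faury et al.\ \cite{Faury} moved the exponential constant to a lower-order term.

Exponential lower bounds for learners that predict inside the model were proved by Hazan et al.\ \cite{HKL} for logistic regression and by Marsden et al.\ \cite{MDV} for a class that includes Poisson regression. Both allow misspecification. In the logistic case they can be avoided by predicting outside the model \cite{Foster}, which the protocol of \cite{FGVW} does not permit. The constant $d/2$ is classical in universal coding \cite{Ris,CB}. In batch estimation, self-concordance gives fast rates under distribution-dependent conditions \cite{OB,MOBR}; see \cite{LR,Paik} for recent results on Poisson regression. Xu et al.\ \cite{XLS} study the regret of treatment decisions in a Cox model, which is a different criterion. We know of no earlier result that identifies the optimal dependence on $B$ for the present problem, or that attains the constant $d/2$ uniformly over designs and censoring laws.

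\section{Background on parametric inference}
\subsection{Notation}
Individual $i$ enters at time $\tau_i$ with covariates $x_i\in\mathbb R^d$. Its event would occur after a duration $T_i$ and its censoring after a duration $C_i$. We observe the exit time $u_i:=\tau_i+T_i\wedge C_i$ and the indicator $\delta_i:=\one\{T_i\le C_i\}$. We write $\|v\|_V^2:=v^\top Vv$ and
\[
\phi(r):=e^r-1-r .
\]
The letter $c$ denotes a positive universal constant and $c_\eps$ a constant depending only on $\eps$. Both may change from line to line.

\subsection{Sequential likelihood}
Let $y_{it}:=\delta_i\one\{t-1<u_i\le t\}$, and let $w_{it}:=(u_i\wedge t-\tau_i\vee(t-1))_+$ be the time that $i$ spends at risk in round $t$. The loss of round $t$ and the realized regret are
\[
\ell_t(\theta):=\sum_{i:\,\tau_i\le t}\big(w_{it}e^{\theta^\top x_i}-y_{it}\theta^\top x_i\big),\qquad
\Reg_n:=\sum_{t=1}^n\ell_t(\theta_t)-\min_{\theta\in\Theta}\ell^n(\theta),
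\]
where $\ell^n:=\sum_{t\le n}\ell_t$. Up to a term free of $\theta$, the function $\ell^n$ is the negative log-likelihood of the data available at time $n$ \cite[Proposition~1]{FGVW}.

\section{Stochastic setting}
\subsection{Stochastic model}
We work in the model of \cite[Section~4]{FGVW}.

\begin{assumption}\label{ass}
The set $\Theta$ is convex, compact and contained in the centered ball of radius $D>0$, and $\theta^*\in\Theta$. The times $(\tau_i)$ form a Poisson process of intensity $\lambda>0$ on $(0,\infty)$. The triples $(x_i,T_i,C_i)$ are i.i.d.\ and independent of $(\tau_i)$, with $\|x_i\|\le x_\infty$. Given $x_i$, the duration $T_i$ is exponential with rate $h_i:=\exp(\theta^{*\top}x_i)$ and independent of $C_i$. We set $B:=Dx_\infty>0$.
\end{assumption}

An \emph{instance} is a choice of $\theta^*$ and of the law of $(x_i,C_i)$, which is otherwise arbitrary. Let $\F_t$ be generated by the observations up to time $t$, and let $L_t(\theta):=\E[\ell_t(\theta)\mid\F_{t-1}]$. An \emph{algorithm} outputs an $\F_{t-1}$-measurable $\theta_t\in\Theta$. If it is randomized, its independent seed is included in $\F_0$.

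\subsection{Stochastic regret of ONS}
The earlier result uses the design condition
\begin{equation}\label{DC}
\E\big[xx^\top\one\{T\le C\}(1-T)_+\big]\succcurlyeq AI_d\quad\text{for some }A>0.\tag{DC}
\end{equation}

\begin{Theorem}[{Fernandez et al.\ \cite[Theorem 2]{FGVW}}]\label{thm:old}
Suppose that Assumption~\ref{ass} and \eqref{DC} hold and that the censoring has a density. Let
\[
\gamma:=\frac{\lambda Ae^{-B}}{\big(32e^B(1+e^B)(4\lambda+1+\log(2/\varrho))x_\infty\big)^2}.
\]
Then ONS tuned with $\gamma$ has $\Risk_n=\mathcal O(\gamma^{-1}d\log(n/\varrho))$ with probability $1-4\varrho$.
\end{Theorem}

We quote this for comparison only. In the explicit bound of \cite{FGVW}, the coefficient of $\log n$ is $3d/(2\gamma)$. Taking traces in \eqref{DC} gives $A\le x_\infty^2/d$, so this coefficient is at least $d^2e^{5B}(\lambda+\log(2/\varrho))$.

\subsection{Lower bounds}
We first identify what every algorithm must pay. In the next statement the algorithm may know everything except $\theta^*$.

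\begin{Theorem}\label{thm:low}
In each case below, every algorithm has an instance on which the stated bound holds.
\begin{enumerate}
\item[(i)] Let $\Theta$ be the ball of radius $D$, $B\ge1$, $n\ge2$ and $\eps\in(0,1]$. With probability at least $1/2$,
\[\Risk_n\ge(1-\eps)\frac d2\log\frac{\lambda n}{d^2}-\frac{cd}\eps .\]
\item[(ii)] Let $\Theta$ be the ball of radius $D$, $d\ge2$, $B\ge4$ and $0<\varrho\le1/4$. With probability greater than $\varrho$,
\[\Risk_n\ge c^{-1}\min\big\{\lambda n,\ e^{B/2}\log(2/\varrho)\big\}.\]
\item[(iii)] Let $d\ge2$, $B\ge4$, and let $\Theta$ be the segment with endpoints $D(e_1\pm e_2)/\sqrt2$. With probability at least $1/2$, $\Risk_n\ge c^{-1}\lambda e^{B/2}$.
\end{enumerate}
These instances have $C_i$ uniform on $[1,2]$ and satisfy \eqref{DC} for some $A>0$.
\end{Theorem}

Part (i) adapts the counting argument of Rissanen \cite{Ris}. In part (ii), a frequent type of individual forces the learner to make one coordinate of $\theta$ large. Any such choice overestimates the hazard of one of two rare types by a factor of order $e^{B/2}$, for one of two parameters that the learner cannot yet distinguish. The proof is in Appendix~\ref{app:low}.

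\section{Survival ridge algorithm}
\subsection{Location of the ridge path}
An individual of true hazard $h$ stays at risk for a time of order at most $1\wedge h^{-1}$ in one round. Overestimating its hazard therefore costs at most about $e^{\theta^\top x}(1\wedge h^{-1})$, which can reach $e^B$ on $\Theta$. A ridge penalty halves this exponent.

\begin{Lemma}\label{lem:ball}
Let $K$ be convex, differentiable and minimized over $\Theta$ at $\theta^*$. For $a>0$, the minimizer $\bar\theta$ of $K+\frac a2\|\cdot\|^2$ over $\Theta$ satisfies $\|\bar\theta-\theta^*/2\|\le\|\theta^*\|/2$.
\end{Lemma}

This is a case of the firm non-expansiveness of proximal maps \cite{Moreau}. Since $1\wedge h^{-1}\le h^{-1/2}$, it bounds the cost above by $\exp((\bar\theta-\theta^*/2)^\top x)\le e^{B/2}$. We take the penalty large enough for this property to survive the noise in the likelihood.

\subsection{SurvRidge}
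Algorithm~\ref{alg} follows the regularized leader, with one change: an individual is included in the fit only when a full unit of time has passed since its entry. As a result, everyone at risk in round $t$ is either independent of $\theta_t$, or has already contributed to the fit at least as much exposure as round $t$ can add.

\begin{algorithm}[ht]
\caption{SurvRidge}\label{alg}
\begin{algorithmic}
\STATE \textbf{Input:} $\Theta$, $x_\infty$, penalty $a>0$
\STATE \textbf{Initialization:} $\theta_1=\argmin_{\theta\in\Theta}\|\theta\|$
\FOR{$t=1,\ldots,n$}
\STATE \textbf{Predict} $\theta_t$ and \textbf{observe} the period $(t-1,t]$
\STATE \textbf{Update:}
\[
\theta_{t+1}=\argmin_{\theta\in\Theta}\ \frac{ax_\infty^2}2\|\theta\|^2+\sum_{i:\,\tau_i\le t-1}\Big((u_i\wedge t-\tau_i)e^{\theta^\top x_i}-\delta_i\one\{u_i\le t\}\theta^\top x_i\Big)
\]
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{Theorem}\label{thm:main}
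There is a universal constant $c_0$ with the following property. Let Assumption~\ref{ass} hold, $n\ge1$, $\eps\in(0,1]$ and $\varrho\in(0,1)$. Run SurvRidge with
\[
a=c_0\Big(\frac{1+B}\eps\Big)^7\big(d+\lambda+\log(2/\varrho)+\log\log(3+\lambda n)\big).
\]
With probability at least $1-\varrho$, both $\Risk_n$ and $\max_{m\le n}\Reg_m$ are at most
\[
\mathcal B(n):=(1+\eps)\frac d2\log(1+\lambda n)+c_\eps\mathcal R,
\]
where $\mathcal R:=e^{B/2}\big(\lambda+\log(2/\varrho)\big)+d\,(d\wedge e^B)^\eps$.
\end{Theorem}

The proof, in Appendix~\ref{app:up}, compares the iterates with a noiseless ridge path whose squared steps sum to at most $D^2$. Rounds with a small step produce the term $\frac d2\log(1+\lambda n)$. A round can be very expensive only if its step exceeds $\eps D$, and this happens at most $\eps^{-2}$ times, whatever $d$ and $n$ are.

Let $\Risk_n^*$ be the infimum of the numbers $R$ such that, for every $\Theta$ allowed by Assumption~\ref{ass}, some algorithm has $\Prob(\Risk_n>R)\le\varrho$ on all instances.

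\begin{Corollary}\label{cor:minimax}
Let $d\ge2$, $B\ge4$, $\varrho\le1/4$ and $\eps\in(0,1]$. Suppose that
$\lambda n\ge\max\{cd^4,\ e^{B/2}\log(2/\varrho),\ \exp((d\wedge e^B)^\eps)\}$.
Then, up to factors depending only on $\eps$,
\[
\Risk_n^*\asymp d\log(\lambda n)+e^{B/2}\big(\lambda+\log(2/\varrho)\big).
\]
\end{Corollary}

Under the design condition we also sharpen \cite[Corollary~1]{FGVW}. The bound below concerns the last iterate, is polynomial in $B$, and has $\log\log n$ in place of $\log n$.

\begin{Corollary}\label{cor:est}
In the setting of Theorem~\ref{thm:main}, assume \eqref{DC} and $n\ge2$. With probability at least $1-\varrho$,
\[\|\theta_{n+1}-\theta^*\|^2\le\frac{12a(1+B)^3}{\lambda A(n-1)}.\]
\end{Corollary}

Two simple variants handle an unknown horizon and a failure of the model.

\begin{Corollary}\label{cor:var}
(i) Under Assumption~\ref{ass}, an algorithm that does not know $n$ achieves, with probability at least $1-\varrho$, $\Risk_n\le c_\eps(d\log(1+\lambda n)+\mathcal R)$ for all $n$ simultaneously.

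(ii) Run SurvRidge until $\Reg_m>\mathcal B(n)$, then switch to any fallback algorithm, for example SurvONS. This procedure satisfies Theorem~\ref{thm:main}. On every sequence with $\|\nabla\ell_t\|\le G$ on $\Theta$, its regret exceeds that of the fallback on the remaining rounds by at most $\mathcal B(n)+2GD$.
\end{Corollary}

\subsection{Comparison of the regret bounds}
Table~\ref{tab} lists the coefficients of $\log n$ in the available bounds. There $G$ bounds the gradients on $\Theta$. When $\Theta$ is the ball, a round whose only individual has $\|x\|=x_\infty$ and stays at risk throughout already forces $GD\ge Be^B$. The bound of SurvONS is stated for arbitrary sequences, so we improve on it only for data that follow Assumption~\ref{ass}.

\begin{table}[ht]
\centering\small
\caption{Coefficient of $\log n$ in the regret bounds}\label{tab}
\begin{tabular}{llcc}
\toprule
 & Criterion & Coefficient & Needs \eqref{DC}\\
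\midrule
ONS \cite[Thm.~2]{FGVW} & $\Risk_n$ & $\ge d^2e^{5B}(\lambda+\log(2/\varrho))$ & yes\\
SurvONS \cite[Thm.~3]{FGVW} & $\Reg_n$ & $\ge20\,dGD$ & no\\
SurvRidge (Thm.~\ref{thm:main}) & both & $(1+\eps)d/2$ & no\\
Lower bound (Thm.~\ref{thm:low}) & $\Risk_n$ & $(1-\eps)d/2$ & --\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusions}
In the stochastic survival model, the learner pays $\frac d2\log n$ to leading order, for the worst design and censoring law. The exponential link adds a one-time cost of order $e^{B/2}(\lambda+\log(2/\varrho))$.

Some questions remain open. The remainder $d(d\wedge e^B)^\eps$ has no matching lower bound, and the term $\lambda e^{B/2}$ is shown to be necessary for a segment but not for the ball. SurvRidge stores the data and solves a strongly convex problem in each round, so it is more expensive than ONS. Its constants are large, and we have not studied its tuning empirically.

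\appendix
\section{Background on parametric inference}
By rescaling $x$ and $\theta$, we assume in all appendices that $x_\infty=1$ and $D=B$. We often use Ville's inequality: a nonnegative supermartingale started at $1$ ever exceeds $1/\varrho$ with probability at most $\varrho$.

\subsection{Elementary inequalities}
\begin{Lemma}\label{lem:phi}
For all real $r$ and $q$:
\begin{enumerate}
\item[(i)] $r^2/(2+|r|)\le\phi(r)\le\max\{e^r,|r|\}$, and $\phi(r)\le r^2$ if $|r|\le1$;
\item[(ii)] $|e^r-1|\le\phi(r)+\sqrt{2\phi(r)}$;
\item[(iii)] $\phi(r+q)\le e^{|q|}(2\phi(r)+q^2)$.
\end{enumerate}
\end{Lemma}
\begin{proof}
The upper bounds in (i) are immediate. For $r\ge0$, the lower bound in (i) and part (ii) follow from $\phi(r)\ge r^2/2$. For $r=-y<0$, the lower bound in (i) is the standard inequality $e^{-y}\ge(2-y)/(2+y)$. Part (ii) holds for $r<0$ because $2\phi(r)-(e^r-1)^2$ vanishes at $0$ and has derivative $-2(e^r-1)^2$.

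By (ii), the locally Lipschitz function $\sqrt\phi$ satisfies $|(\sqrt\phi)'|\le(\sqrt\phi+\sqrt2)/2$ away from $0$. Gr\"onwall's lemma gives
\[\sqrt{\phi(r+q)}\le e^{|q|/2}\sqrt{\phi(r)}+\sqrt2(e^{|q|/2}-1)\le e^{|q|/2}\big(\sqrt{\phi(r)}+|q|/\sqrt2\big).\]
Squaring proves (iii).
\end{proof}

\begin{Lemma}\label{lem:tail}
Let $E$ be a standard exponential variable, independent of a nonnegative pair $(\alpha,w)$ with $\alpha(1\wedge w)\le\Gamma$. Let $\zeta:=\alpha(E\wedge w)$.
\begin{enumerate}
\item[(i)] $\E\zeta\le\Gamma$, and $\E\phi(\eta\zeta)\le5\Gamma\eta^2\E\zeta$ for $|\eta|\le1/(2\Gamma)$.
\item[(ii)] If $Z$ is the sum of a Poisson$(\lambda)$ number of independent copies of $\zeta$, then for every $U\ge0$,
\[\E\exp\Big(\frac{(Z-U)_+}{2\Gamma}-(2+4\lambda)\one\{Z>U\}\Big)\le1 .\]
\end{enumerate}
\end{Lemma}
\begin{proof}
Condition on $(\alpha,w)$. Either $\alpha\le\Gamma$, or $\zeta\le\alpha w\le\Gamma$. In both cases $\E\zeta\le\Gamma$ and
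\begin{equation}\label{eq:tail}
\Prob(\zeta>y+z)\le(1\wedge e^{1-z/\Gamma})\,\Prob(\zeta>y),\qquad y,z\ge0 .
\end{equation}
These inequalities are preserved by averaging over $(\alpha,w)$. Moreover,
\[\int_0^\infty e^{z/(2\Gamma)}(1\wedge e^{1-z/\Gamma})\,dz=2\Gamma(2\sqrt e-1)\le5\Gamma.\]
Part (i) follows from $\phi(\eta\zeta)=\eta^2\int_0^\infty\!\int_0^\infty e^{\eta z}\one\{\zeta>y+z\}\,dz\,dy$.

For (ii), let $\eta=1/(2\Gamma)$. Integrating \eqref{eq:tail} in $z$ gives
\[\E[e^{\eta(\zeta-y)}\one\{\zeta>y\}]\le(1+5\eta\Gamma)\Prob(\zeta>y)\le4\Prob(\zeta>y),\]
and in particular $\E e^{\eta\zeta}\le4$. Take an infinite sequence of copies of $\zeta$ with partial sums $Z_j$, and write $Z=Z_N$ with $N$ Poisson and independent. Let $j^*$ be the first index with $Z_j>U$. Conditioning on $Z_{j-1}$ gives $\E[e^{\eta(Z_j-U)}\one\{j^*=j\}]\le4\Prob(j^*=j)$. Since $\Prob(N=j+k)\le\Prob(N\ge j)\lambda^k/k!$,
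\[
\E[e^{\eta(Z-U)}\one\{Z>U\}]\le\sum_{j\ge1}4\Prob(j^*=j)\sum_{k\ge0}4^k\Prob(N=j+k)\le4e^{4\lambda}\Prob(Z>U).
\]
As $4\le e^2$, this proves (ii).
\end{proof}

Let $Z$ be a sum of a fixed number of independent variables of this form, or of a Poisson number of i.i.d.\ ones. In both cases $\log\E e^{\eta(Z-\E Z)}\le\E\sum_j\phi(\eta\zeta_j)$, so that
\begin{equation}\label{eq:bern}
\log\E e^{\eta(Z-\E Z)}\le5\Gamma\eta^2\,\E Z,\qquad|\eta|\le1/(2\Gamma).
\end{equation}

\subsection{Decomposition of the likelihood}
We reveal each round in two half-steps: first the individuals who entered earlier, then the newcomers. For $s\in\{0,\frac12,1,\ldots\}$, let $\G_s$ be generated by the seed, if any, and by what is observed up to time $\lfloor s\rfloor$ about the individuals with $\tau_i\le\lceil s\rceil-1$. This is a filtration, and $\G_{t+1/2}=\F_t$ for integers $t$.

Let $\mu_s$ be the measure that puts mass $h_i(u_i\wedge\lfloor s\rfloor-\tau_i)$ at $x_i$ for each of these individuals. Let $\nu_s$ put mass $\delta_i\one\{u_i\le\lfloor s\rfloor\}$ there. For $\theta\in\mathbb R^d$ define
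\[
K_s(\theta):=\int\phi\big((\theta-\theta^*)^\top x\big)\,d\mu_s,\qquad M_s:=\int x\,d(\nu_s-\mu_s),
\]
with increments $f_s:=K_s-K_{s-1/2}\ge0$ and $\xi_s:=M_s-M_{s-1/2}$. All of these vanish for $s\le1$. By direct calculation,
\begin{equation}\label{eq:dec}
\ell_t(\theta)-\ell_t(\theta^*)=(f_t+f_{t+1/2})(\theta)-(\xi_t+\xi_{t+1/2})^\top(\theta-\theta^*).
\end{equation}

Given $\G_{s-1/2}$, the pair $(f_s,\xi_s)$ is a sum of independent contributions. For integer $s$, the sum runs over the known individuals still at risk. For $s=t+\frac12$ with $t\ge1$, it runs over a Poisson$(\lambda)$ number of i.i.d.\ newcomers. An individual with covariates $x$ and hazard $h$ contributes
\[
\phi\big((\theta-\theta^*)^\top x\big)(E\wedge w)\ \text{ to }f_s(\theta),\qquad\big(\one\{E\le w\}-E\wedge w\big)x\ \text{ to }\xi_s .
\]
Here $E/h$ is its remaining event time, and $w/h\le1$ is the time left until censoring or the end of the round. By lack of memory, $E$ is standard exponential and independent of $(x,w)$. For fixed $w$ and $r$, integration over $E$ gives
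\[\E[\one\{E\le w\}-E\wedge w]=0,\qquad\E\exp\big(r\one\{E\le w\}-(e^r-1)(E\wedge w)\big)=1.\]
Hence $\xi_s$ is conditionally centered and, for every $\G_{s-1/2}$-measurable vector $z$,
\begin{equation}\label{eq:exp}
\E\big[\exp\big(z^\top\xi_s-f_s(\theta^*+z)\big)\mid\G_{s-1/2}\big]=1 .
\end{equation}

Put $\bar f_s(\theta):=\E[f_s(\theta)\mid\G_{s-1/2}]$. For $t\ge1$, the function $\bar f_{t+1/2}$ is deterministic and does not depend on $t$. Integrating over the uniform entry time shows, as in \cite[Appendix~C]{FGVW}, that it equals
\[
J(\theta):=\lambda\,\E\big[\phi\big((\theta-\theta^*)^\top x\big)\one\{T\le C\}(1-T)_+\big].
\]
By \eqref{eq:dec}, $L_t(\theta)-L_t(\theta^*)=\bar f_t(\theta)+J(\theta)\ge0$. Therefore
\begin{equation}\label{eq:risk}
\Risk_n=\sum_{t=1}^n(\bar f_t+J)(\theta_t)=J(\theta_1)+\sum_{t=1}^n(\bar f_{t-1/2}+\bar f_t)(\theta_t),
\end{equation}
and $\Risk_n$ is nondecreasing in $n$.

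\subsection{Martingale bounds}
\begin{Definition}
Let $\Gamma\ge2$. A vector $\theta$ is \emph{$\Gamma$-safe} if, for every $x$ in the support of the covariates, $r:=(\theta-\theta^*)^\top x$ satisfies $\phi(r)(1\wedge2e^{\theta^{*\top}x})\le\Gamma$ and $2+|r|\le\Gamma$.
\end{Definition}

\begin{Lemma}\label{lem:mart}
Let $\eps\in(0,1]$, and let each $\vartheta_s$ be $\G_{s-1/2}$-measurable and $\Gamma$-safe. With probability at least $1-4\varrho$, for all $m$, the sums over $s\le m$ satisfy
\begin{align*}
\Big|\sum(f_s-\bar f_s)(\vartheta_s)\Big|&\le\eps\sum\bar f_s(\vartheta_s)+5\Gamma\eps^{-1}\log(1/\varrho),\\
\Big|\sum\xi_s^\top(\vartheta_s-\theta^*)\Big|&\le\eps\sum f_s(\vartheta_s)+\Gamma\eps^{-1}\log(1/\varrho).
\end{align*}
\end{Lemma}
\begin{proof}
For the first line, apply \eqref{eq:bern} conditionally to $f_s(\vartheta_s)$ with $\eta=\pm\eps/(5\Gamma)$, and use Ville's inequality. For the second, use \eqref{eq:exp} with $z=\pm\eta(\vartheta_s-\theta^*)$ and $\eta=\eps/\Gamma$. Lemma~\ref{lem:phi}(i) gives $\phi(\pm\eta r)\le\eta^2r^2\le\eta\eps\phi(r)$. Hence $f_s(\theta^*+z)\le\eta\eps f_s(\vartheta_s)$, and Ville's inequality applies again.
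\end{proof}

If the predictions of an algorithm are $\Gamma$-safe, we may take $\vartheta_t=\vartheta_{t+1/2}=\theta_t$. Then \eqref{eq:dec} and \eqref{eq:risk} give, with probability at least $1-4\varrho$ and for all $m$,
\begin{equation}\label{eq:conv}
\sum_{t=1}^m\big(\ell_t(\theta_t)-\ell_t(\theta^*)\big)\le(1+\eps)^2\Risk_m+11\Gamma\eps^{-1}\log(1/\varrho).
\end{equation}

\section{Stochastic setting}\label{app:low}
In this section $C$ is uniform on $[1,2]$. The covariates take finitely many values that span $\mathbb R^d$, so \eqref{DC} holds.

\subsection{Proof of Theorem~\ref{thm:low}(i)}
\begin{proof}
We may assume $\lambda n\ge d^2$. Let $x$ be uniform on the basis $\{e_1,\ldots,e_d\}$, and draw $\theta^*$ uniformly from the unit ball. Clipping the coordinates of $\theta_t$ to $[-1,1]$ does not increase \eqref{eq:risk}. We may therefore assume that they lie in $[-1,1]$, and then $\theta_t$ is $5$-safe.

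The number of individuals with $\tau_i\le n-1$, $x_i=e_j$ and $T_i\le1$ is known at time $n$. It is Poisson with mean $m\,p(\theta^*_j)$, where $m=\lambda(n-1)/d$ and $p(r)=1-\exp(-e^r)$. Divide it by $m$, project onto $p([-1,1])$ and apply $p^{-1}$. Since $p'\ge1/6$ on $[-1,1]$, this yields an estimator with $\E\|\hat\theta-\theta^*\|^2\le36d/m$. With $\beta^2:=288d/m$, we get $\Prob(\|\hat\theta-\theta^*\|>\beta)\le1/8$.

Let $P_\theta$ be the law on $\F_n$ when $\theta^*=\theta$, so that $dP_\theta/dP_0=\exp(\ell^n(0)-\ell^n(\theta))$. Define $Q$ by $dQ/dP_0=\exp(\ell^n(0)-\sum_t\ell_t(\theta_t))$. By \eqref{eq:dec} and \eqref{eq:exp} under $P_0$, it is a probability measure. It does not depend on $\theta$, and $dP_\theta/dQ=e^{R_\theta}$ with $R_\theta:=\sum_t\ell_t(\theta_t)-\ell^n(\theta)$. Thus
\[
P_\theta(R_\theta\le y)\le\tfrac18+e^y\,Q(\|\hat\theta-\theta\|\le\beta).
\]
The average of the last probability over the unit ball is at most $\beta^d$. Take $y=d\log(1/\beta)-\log8$. Then some $\theta$ has $P_\theta(R_\theta>y)\ge3/4$, and $y\ge\frac d2\log(\lambda n/d^2)-cd$.

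By \eqref{eq:conv} with $\eps/2$ and $\varrho=1/32$, we have $R_\theta\le(1+\eps/2)^2\Risk_n+c/\eps$ with probability at least $7/8$. Intersecting the two events and using $(1+\eps/2)^{-2}\ge1-\eps$ concludes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:low}(ii) and (iii)}
\begin{proof}
Let $x_\pm:=(e_1\pm e_2)/\sqrt2$, $\theta_\pm:=Bx_\pm$ and $0<p\le1/8$. The covariate equals $e_1$ with probability $1/2$, equals each of $x_\pm$ with probability $p$, and is otherwise uniform on $\{e_j:j\ne2\}$. Write $J_\pm$ for $J$ when $\theta^*=\theta_\pm$. Both parameters give a hazard $h\ge1$ to every covariate value, so
\[\E[\one\{T\le C\}(1-T)_+\mid x]=\int_0^1(1-e^{-hr})\,dr\ge1/e.\]

Fix $\theta$. If $\theta^\top e_1<B/\sqrt2-1$, the covariate $e_1$ gives $J_+(\theta)+J_-(\theta)\ge\lambda\phi(-1)/e=\lambda/e^2$. Otherwise $\max_\pm\theta^\top x_\pm\ge\theta^\top e_1/\sqrt2\ge B/2-1\ge1$. Since $\theta_\mp^\top x_\pm=0$ and $\phi(r)\ge e^r/4$ for $r\ge1$, in this case
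\begin{equation}\label{eq:two}
J_+(\theta)+J_-(\theta)\ge\lambda p\,e^{B/2}/30 .
\end{equation}
Hence $J_++J_-\ge\frac\lambda{30}\min\{1,pe^{B/2}\}$ everywhere.

For (ii), take $p=\min\{1/8,\log(1/(3\varrho))/(2\lambda n)\}$. The event that no individual of type $x_\pm$ enters by time $n$ has probability $e^{-2\lambda pn}\ge3\varrho$. The restrictions of $P_{\theta_+}$ and $P_{\theta_-}$ to this event coincide. On every outcome, at least one sign satisfies
\[\sum_{t=1}^nJ_\pm(\theta_t)\ge\frac{\lambda n}{60}\min\{1,pe^{B/2}\}.\]
So for one fixed sign, this inequality holds with $P_{\theta_\pm}$-probability at least $3\varrho/2$. We conclude by \eqref{eq:risk}, since $\log(1/(3\varrho))\ge\frac18\log(2/\varrho)$ for $\varrho\le1/4$.

For (iii), take $p=1/8$. Every point of $\Theta=[\theta_-,\theta_+]$ has first coordinate $B/\sqrt2$ and thus satisfies \eqref{eq:two}. The prediction $\theta_1$ does not depend on the data. Hence for one sign, $\Risk_n\ge J_\pm(\theta_1)\ge\lambda e^{B/2}/480$ with probability at least $1/2$.
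\end{proof}

\section{SurvRidge}\label{app:up}
\subsection{Proof of Lemma~\ref{lem:ball}}
\begin{proof}
Optimality gives $(\nabla K(\bar\theta)+a\bar\theta)^\top(\theta^*-\bar\theta)\ge0$. Convexity gives $\nabla K(\bar\theta)^\top(\theta^*-\bar\theta)\le K(\theta^*)-K(\bar\theta)\le0$. Hence $\bar\theta^\top(\theta^*-\bar\theta)\ge0$, which is equivalent to the claim.
\end{proof}

\subsection{Concentration}
From now on $\eps\in(0,1/10]$ and $\varrho\in(0,1)$; both are rescaled at the end. Set
\[
b:=1+B,\qquad\kappa:=\Big(\frac\eps{8b}\Big)^2,\qquad\Gamma:=4e^{B/2},
\]
and suppose that, for a large enough universal constant $c_1$,
\begin{equation}\label{eq:a}
a\ge c_1(b/\eps)^7\big(d+\lambda+\log(2/\varrho)+\log\log(3+\lambda n)\big).
\end{equation}
The letter $t$ always denotes an integer, and $\Delta$ is the increment from $t-1$ to $t$; for example, $\Delta K_t=f_{t-1/2}+f_t$. Let $V_s:=aI_d+\int xx^\top d\mu_s$ and $\bar V_t:=\E V_t$. Then $\bar V_0=aI_d$ and
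\begin{equation}\label{eq:Vbar}
\bar V_t=aI_d+\lambda\int_1^t\E\big[\one\{T\le C\wedge r\}xx^\top\big]dr,\qquad t\ge1,
\end{equation}
so $0\preccurlyeq\Delta\bar V_t\preccurlyeq\lambda I_d$. For $\theta\in\Theta$, Lemma~\ref{lem:phi}(i) gives
\begin{equation}\label{eq:norm}
\|\theta-\theta^*\|_{V_s}^2\le4aB^2+2bK_s(\theta)\le4b^2(a+K_s(\theta)).
\end{equation}

\begin{proposition}\label{prop:good}
There is an event $\Omega$ of probability at least $1-\varrho$ on which:
\begin{enumerate}
\item[(i)] $\frac12\bar V_t\preccurlyeq V_t\preccurlyeq2\bar V_t$ and $\Delta V_t\preccurlyeq\kappa V_{t-1}$ for $1\le t\le n$;
\item[(ii)] $|M_s^\top(\theta-\theta^*)|\le\kappa(a+K_s(\theta))$ for all $\theta\in\Theta$ and $s\le n+1$.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $\eta:=\kappa/4$ and $y:=a\kappa^2/(1280b^2)$. Starting from $t_0=0$, let $t_{j+1}$ be the largest $t\le n+1$ with $\bar V_t\preccurlyeq(1+\eta)\bar V_{t_j}$. Since $\lambda\le\eta a$, this sequence increases strictly until it reaches $t_m=n+1$. By maximality, $\det\bar V_{t_{j+2}}\ge(1+\eta)\det\bar V_{t_j}$ for $j+2\le m$. As $\det(\bar V_{n+1}/a)\le(1+\lambda n)^d$, we get $m\le1+4d\eta^{-1}\log(1+\lambda n)$.

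Fix $1\le j\le m$ and write $\bar V=\bar V_{t_j}$. Take a $1/4$-net of the unit sphere of $\|\cdot\|_{\bar V}$ with at most $9^d$ points. The supremum of a linear form on the sphere is at most $4/3$ times its maximum on the net. For the absolute value of a quadratic form the factor is $2$ \cite[Sections~4.2 and 4.4]{Ver}.

Let $z$ be in the net, so that $(z^\top x)^2\le1/a$. The variable $\int(z^\top x)^2d\mu_{t_j}$ is a Poisson sum as in \eqref{eq:bern}, with $1/a$ in place of $\Gamma$ and with mean at most $1$. Chernoff's bound with parameter $\pm a\eta/20$ gives
\[\Prob\big(|z^\top(V_{t_j}-\bar V)z|>\eta/2\big)\le2e^{-a\eta^2/80}\le2e^{-y}.\]
Next apply \eqref{eq:exp} to $\sqrt y\,z$, and note that $|\sqrt y\,z^\top x|\le1$. By Ville's inequality and Lemma~\ref{lem:phi}(i), with probability at least $1-e^{-y}$,
\[z^\top M_s\le\sqrt y\,(\|z\|_{V_s}^2+1)\quad\text{for all }s.\]
Let $\Omega$ be the event that these bounds hold for all $j$ and all $z$ in the nets. Its complement has probability at most $3m9^de^{-y}$. This is at most $\varrho$ by \eqref{eq:a}, since $y\ge a\eps^4/(cb^6)$ and $\log m\le\log(5d/\eta)+\log\log(3+\lambda n)$.

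On $\Omega$, we have $(1-\eta)\bar V_{t_j}\preccurlyeq V_{t_j}\preccurlyeq(1+\eta)\bar V_{t_j}$ for all $j$. By monotonicity,
\[\frac{1-\eta}{1+\eta}\bar V_{t_j}\preccurlyeq V_s\preccurlyeq(1+\eta)\bar V_{t_j},\qquad t_{j-1}\le s\le t_j .\]
Any two consecutive integers lie in a common interval of this kind, and $(1+\eta)^2/(1-\eta)\le1+\kappa$. This proves (i). For $s$ in the same interval, $z^\top M_s\le3\sqrt y$ on the net. With $v=\theta-\theta^*$, inequality \eqref{eq:norm} then gives
\[
|M_s^\top v|\le4\sqrt y\,\|v\|_{\bar V_{t_j}}\le6\sqrt y\,\|v\|_{V_s}\le12b\sqrt{y/a}\,(a+K_s(\theta))\le\kappa(a+K_s(\theta)).\qedhere
\]
\end{proof}

\subsection{Location of the iterates}
Define
\[
\bar\Psi_t(\theta):=K_t(\theta)+\frac a2\|\theta\|^2,\qquad\Psi_t(\theta):=\bar\Psi_t(\theta)-M_t^\top(\theta-\theta^*).
\]
The objective of Algorithm~\ref{alg} is $\Psi_t$ up to a constant. So $\theta_{t+1}$ minimizes $\Psi_t$ over $\Theta$ and is $\G_t$-measurable. We compare it with a noiseless regularized solution, in the spirit of \cite{MOBR}. Let $\bar\theta_{t+1}$ minimize $\bar\Psi_t$ over $\Theta$, and let $\psi_t\in[0,aB^2/2]$ be the minimum value. Put $\sigma_t:=\|\bar\theta_{t+1}-\bar\theta_t\|$.

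\begin{proposition}\label{prop:loc}
We have $\sum_t\sigma_t^2\le B^2$. On $\Omega$, for $0\le t\le n$, the vector $\theta_{t+1}$ is $\Gamma$-safe and
\[
\|\theta_{t+1}-\bar\theta_{t+1}\|\le\eps/3,\qquad\bar\Psi_t(\theta_{t+1})\le ab^2,\qquad\|\theta_{t+1}-\theta^*\|_{V_t}^2\le6ab^3 .
\]
\end{proposition}
\begin{proof}
Since $\Delta K_t\ge0$, strong convexity gives $\psi_t\ge\bar\Psi_{t-1}(\bar\theta_{t+1})\ge\psi_{t-1}+a\sigma_t^2/2$. Summing proves the first claim.

On $\Omega$, Proposition~\ref{prop:good}(ii) gives
\begin{equation}\label{eq:sand}
(1-\kappa)\bar\Psi_t-\kappa a\le\Psi_t\le(1+\kappa)\bar\Psi_t+\kappa a\quad\text{on }\Theta .
\end{equation}
As $\Psi_t(\theta_{t+1})\le\Psi_t(\bar\theta_{t+1})$, it follows that
\[\bar\Psi_t(\theta_{t+1})-\psi_t\le\frac{2\kappa(\psi_t+a)}{1-\kappa}\le3\kappa ab^2=\frac{3a\eps^2}{64}.\]
Strong convexity gives the first inequality of the proposition, $\psi_t\le aB^2/2$ gives the second, and \eqref{eq:norm} gives the third.

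By Lemma~\ref{lem:ball}, $\|\theta_{t+1}-\theta^*/2\|\le B/2+1$. With $r=(\theta_{t+1}-\theta^*)^\top x$ and $h=e^{\theta^{*\top}x}$,
\[e^r(1\wedge2h)\le e^r\sqrt{2h}=\sqrt2\,e^{(\theta_{t+1}-\theta^*/2)^\top x}\le\Gamma .\]
Also $2+|r|\le2+2B\le\Gamma$. Safety now follows from Lemma~\ref{lem:phi}(i).
\end{proof}

Whenever we apply Lemma~\ref{lem:tail}, Lemma~\ref{lem:mart} or \eqref{eq:conv} below, we first replace $\theta_t$ by $\theta^*$ if it is not $\Gamma$-safe. This preserves measurability and changes nothing on $\Omega$.

Set $k_t:=\Delta K_t(\theta_t)$ and $g_t:=\Psi_t(\theta_t)-\Psi_t(\theta_{t+1})$. The usual telescoping argument for the regularized leader, together with $\Psi_n(\theta_{n+1})\le\Psi_n(\theta^*)$, gives
\begin{equation}\label{eq:ftrl}
\sum_{t=1}^n\big(k_t-\Delta M_t^\top(\theta_t-\theta^*)\big)=\Psi_n(\theta_{n+1})-\Psi_0(\theta_1)+\sum_{t=1}^ng_t\le\frac{aB^2}2+\sum_{t=1}^ng_t .
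\end{equation}
Call step $t\le n$ \emph{large} if $\sigma_t>\eps/3$ and \emph{small} otherwise. Write
\[\mathcal R_0:=ab^4e^{\eps B}+\Gamma\big(\lambda+\log(2/\varrho)\big).\]

\subsection{Large steps}
\begin{proposition}\label{prop:large}
On $\Omega$, outside an event of probability at most $\varrho$, $\sum_{t\text{ large}}g_t\le c_\eps\mathcal R_0$.
\end{proposition}
\begin{proof}
There are at most $9B^2/\eps^2$ large steps. By \eqref{eq:sand}, $\Psi_t\ge-\kappa a$ on $\Theta$, and
\begin{equation}\label{eq:crude}
g_t\le(1+\kappa)\big(k_t+\bar\Psi_{t-1}(\theta_t)\big)+2\kappa a\le2k_t+3ab^2 .
\end{equation}

We first count the expensive steps. Let $z:=\theta_{t+1}-\theta_t$. Propositions~\ref{prop:good}(i) and~\ref{prop:loc} give $\|z\|_{\Delta V_t}^2\le\kappa\|z\|_{V_{t-1}}^2\le24\kappa ab^3\le ab^2$ and $\Delta K_t(\theta_{t+1})\le ab^2$. If $\sigma_t\le\eps B$, then $\|z\|\le\eps B+1$, and Lemma~\ref{lem:phi}(iii) yields
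\[k_t\le e^{\eps B+1}\big(2\Delta K_t(\theta_{t+1})+\|z\|_{\Delta V_t}^2\big)\le9ab^2e^{\eps B}=:U .\]
Since $\sum_t\sigma_t^2\le B^2$, at most $\eps^{-2}$ steps have $k_t>U$.

Next we bound their cost. Let $Z_t$ be the part of $k_t$ due to the individuals with $t-2<\tau_i\le t-1$. Any other individual who contributes to $k_t$ has $\tau_i\le t-2$ and $u_i>t-1$. Its mass in $\mu_{t-1}$ is at least $h_i$, and its mass in $\Delta\mu_t$ is at most $h_i$. Therefore
\begin{equation}\label{eq:split}
Z_t\le k_t\le Z_t+K_{t-1}(\theta_t)\le(Z_t-U)_++U+ab^2 .
\end{equation}
We have $Z_1=0$. For $t\ge2$, the individuals who define $Z_t$ are independent of $\G_{t-1}$, and each is followed for a time at most $2$. As $\theta_t$ is $\G_{t-1}$-measurable and $\Gamma$-safe, Lemma~\ref{lem:tail}(ii) applies to $Z_t$ given $\G_{t-1}$. Moreover, $Z_t$ is $\G_t$-measurable. By Ville's inequality, with probability at least $1-\varrho$,
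\[\sum_{t\le n}(Z_t-U)_+\le2\Gamma\Big((2+4\lambda)\,\#\{t\le n:Z_t>U\}+\log(1/\varrho)\Big).\]
On $\Omega$ the count is at most $\eps^{-2}$. Summing \eqref{eq:crude} and \eqref{eq:split} over the large steps concludes the proof.
\end{proof}

\subsection{Small steps}
\begin{proposition}\label{prop:small}
On $\Omega$, outside an event of probability at most $\varrho$,
\[\sum_{t\text{ small}}g_t\le2\eps\sum_{t=1}^nk_t+\Big(\frac12+c\eps\Big)d\log(1+\lambda n)+c_\eps\mathcal R_0 .\]
\end{proposition}
\begin{proof}
Write $r=(\theta_t-\theta^*)^\top x$ and
\[H_t:=\nabla^2\Psi_{t-1}(\theta_t)=aI_d+\int e^rxx^\top d\mu_{t-1}.\]
On $\Omega$ we have $K_{t-1}(\theta_t)\le ab^2$. Since $\phi(-1)=1/e$, this gives $\mu_{t-1}\{r<-1\}\le eab^2$. Hence $V_{t-1}\preccurlyeq eH_t+eab^2I_d\preccurlyeq6b^2H_t$, and
\begin{equation}\label{eq:rel}
\Delta V_t\preccurlyeq6\kappa b^2H_t\preccurlyeq(\eps^2/10)H_t .
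\end{equation}

\emph{Expansion of $g_t$.} Let $t$ be small and $z:=\theta_{t+1}-\theta_t$, so that $\|z\|\le\eps$. Then
\[g_t=\big[\Delta K_t(\theta_t)-\Delta K_t(\theta_{t+1})\big]+\Delta M_t^\top z-\big[\Psi_{t-1}(\theta_{t+1})-\Psi_{t-1}(\theta_t)\big].\]
By convexity, Lemma~\ref{lem:phi}(ii) and the Cauchy--Schwarz inequality, the first bracket is at most
\[\int|e^r-1|\,|z^\top x|\,d\Delta\mu_t\le\eps k_t+\sqrt{2k_t}\,\|z\|_{\Delta V_t}\le2\eps k_t+\frac{\|z\|_{\Delta V_t}^2}{2\eps}.\]
The Hessian of $\Psi_{t-1}$ is at least $e^{-\eps}H_t$ on the segment $[\theta_t,\theta_{t+1}]$, and $\theta_t$ minimizes $\Psi_{t-1}$ over $\Theta$. So the second bracket is at least $\frac{1-\eps}2\|z\|_{H_t}^2$. With \eqref{eq:rel},
\begin{equation}\label{eq:gap}
g_t\le2\eps k_t+\Delta M_t^\top z-\Big(\frac{1-\eps}2-\frac\eps{20}\Big)\|z\|_{H_t}^2 .
\end{equation}

\emph{The noise term.} We use a Gaussian perturbation, as in the PAC-Bayesian method of \cite{CG}. For every $t$, let $W_t:=H_t^{-1}/(1-2\eps)$, which is $\G_{t-1}$-measurable, and set
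\[Y_t:=\E_\omega\exp\big(\omega^\top\Delta M_t-\Delta K_t(\theta^*+\omega)\big),\]
where $\E_\omega$ integrates over $\omega\sim\mathcal N(0,W_t)$ only. Two applications of \eqref{eq:exp} give $\E[Y_t\mid\G_{t-1}]=1$. Hence $\sum_{t\le n}\log Y_t\le\log(1/\varrho)$ with probability at least $1-\varrho$.

For any vector $v$, shifting $\omega$ by $v$ and using Jensen's inequality gives
\[\log Y_t\ge v^\top\Delta M_t-\E_\omega\Delta K_t(\theta^*+v+\omega)-\tfrac12\|v\|_{W_t^{-1}}^2 .\]
Suppose $\|v\|\le\eps$. Since $x^\top W_tx\le2/a\le2\eps$,
\[\E_\omega\phi\big((v+\omega)^\top x\big)=\phi(v^\top x)+e^{v^\top x}\big(e^{x^\top W_tx/2}-1\big)\le(v^\top x)^2+\tfrac12e^{2\eps}x^\top W_tx .\]
Integrating against $\Delta\mu_t$ and using \eqref{eq:rel}, we obtain
\[v^\top\Delta M_t-\Big(\frac{1-2\eps}2+\frac{\eps^2}{10}\Big)\|v\|_{H_t}^2\le q_t:=\log Y_t+\frac{e^{2\eps}}{2(1-2\eps)}\tr(H_t^{-1}\Delta V_t).\]
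Taking $v=0$ shows that $q_t\ge0$ for every $t\le n$. For small $t$, taking $v=z$ in this bound and inserting it in \eqref{eq:gap} gives $g_t\le2\eps k_t+q_t$, because $\eps/20+\eps^2/10\le\eps/2$. Therefore
\begin{equation}\label{eq:sumgap}
\sum_{t\text{ small}}g_t\le2\eps\sum_{t=1}^nk_t+\log(1/\varrho)+\frac{e^{2\eps}}{2(1-2\eps)}\sum_{t=1}^n\tr(H_t^{-1}\Delta V_t).
\end{equation}

\emph{The sum of traces.} Write $V=V_{t-1}$ and $P:=\int_{\{r<-\eps\}}xx^\top d\mu_{t-1}$. Since $\phi(-\eps)\ge\eps^2/3$, we have $P\preccurlyeq(3ab^2/\eps^2)I_d$. Also $V-P\succcurlyeq aI_d$ and $H_t\succcurlyeq e^{-\eps}(V-P)$. Applying the resolvent identity twice gives
\[(V-P)^{-1}=V^{-1}+V^{-1}\big(P+P(V-P)^{-1}P\big)V^{-1}\preccurlyeq V^{-1}+\frac{18ab^4}{\eps^4}V^{-2}.\]
The eigenvalues $y$ of $V^{-1/2}\Delta V_tV^{-1/2}$ lie in $[0,\kappa]$, where $y\le(1+\kappa)\frac y{1+y}\le(1+\kappa)\log(1+y)$. Consequently,
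\begin{align*}
\tr(V^{-1}\Delta V_t)&\le(1+\kappa)(\log\det V_t-\log\det V_{t-1}),\\
\tr(V^{-2}\Delta V_t)&\le(1+\kappa)(\tr V_{t-1}^{-1}-\tr V_t^{-1}).
\end{align*}
The first line is the log-determinant argument of \cite{HAK}. Both lines telescope. Since $V_0=aI_d$ and $V_n\preccurlyeq2(a+\lambda n)I_d$,
\[\sum_{t=1}^n\tr(H_t^{-1}\Delta V_t)\le e^\eps(1+\kappa)\Big(d\log(1+\lambda n)+d+\frac{18db^4}{\eps^4}\Big).\]
Inserting this in \eqref{eq:sumgap} and using $d\le a$ concludes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}
Apply Lemma~\ref{lem:mart} with $\vartheta_{t-1/2}=\vartheta_t=\theta_t$, which is allowed because $\theta_t$ is $\G_{t-1}$-measurable. Intersect its event with $\Omega$, with the events of Propositions~\ref{prop:large} and~\ref{prop:small}, and with that of \eqref{eq:conv}. The intersection has probability at least $1-11\varrho$, and we work on it.

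By \eqref{eq:ftrl}, the two propositions and the second bound of Lemma~\ref{lem:mart},
\[(1-3\eps)\sum_{t=1}^nk_t\le\Big(\frac12+c\eps\Big)d\log(1+\lambda n)+c_\eps\mathcal R_0 .\]
Lemma~\ref{lem:tail}(i) gives $J(\theta_1)\le\lambda\Gamma$. By \eqref{eq:risk} and the first bound of Lemma~\ref{lem:mart},
\begin{align*}
\Risk_n&\le\lambda\Gamma+\frac1{1-\eps}\Big(\sum_{t=1}^nk_t+\frac{5\Gamma}\eps\log(1/\varrho)\Big)\\
&\le\Big(\frac12+c\eps\Big)d\log(1+\lambda n)+c_\eps\mathcal R_0 .
\end{align*}
For $m\le n$ and $\theta\in\Theta$, equation \eqref{eq:dec} and Proposition~\ref{prop:good}(ii) give
\[\ell^m(\theta^*)-\ell^m(\theta)=M_{m+1/2}^\top(\theta-\theta^*)-K_{m+1/2}(\theta)\le\kappa a .\]
With \eqref{eq:conv}, this shows that $\Reg_m$ obeys the same bound as $\Risk_n$, with larger $c$ and $c_\eps$.

It remains to simplify $\mathcal R_0$ when $a$ is within a universal factor of the right side of \eqref{eq:a}. Since $b^{11}\le c_\eps e^{\eps B}$,
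\[c_\eps ab^4e^{\eps B}\le\beta\big(d+\lambda+\log(2/\varrho)+\log\log(3+\lambda n)\big),\qquad\beta:=c'_\eps e^{2\eps B},\]
for a constant $c'_\eps$ depending only on $\eps$. Note that $e^{2\eps B}\le e^{B/4}$. From $\log y\le2\sqrt y$ we get
\[\beta\log\log(3+\lambda n)\le\eps\log(3+\lambda n)+\beta^2/\eps\le\eps\log(1+\lambda n)+c_\eps e^{B/2}.\]
If $d\le e^{B/4}$, then $de^{2\eps B}\le e^{B/2}$. Otherwise $de^{2\eps B}\le d(d\wedge e^B)^{8\eps}$. Thus both quantities in the theorem are at most
\[\Big(\frac12+c\eps\Big)d\log(1+\lambda n)+c_\eps\Big(e^{B/2}\big(\lambda+\log(2/\varrho)\big)+d(d\wedge e^B)^{8\eps}\Big).\]
Finally, apply this with $\varrho/11$ in place of $\varrho$, and with $\eps/c'$ in place of $\eps$ for a large universal $c'$. The value of $a$ in the theorem satisfies \eqref{eq:a} for these parameters once $c_0$ is large enough.
\end{proof}

\subsection{Proofs of the corollaries}
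\begin{proof}[Proof of Corollary~\ref{cor:minimax}]
The third condition on $\lambda n$ gives $d(d\wedge e^B)^\eps\le d\log(\lambda n)$, so the upper bound follows from Theorem~\ref{thm:main}. Under the first condition, Theorem~\ref{thm:low}(i) with $\eps=1/2$ gives $\Risk_n^*\ge\frac d{16}\log(\lambda n)$. Under the second, part (ii) gives $\Risk_n^*\ge c^{-1}e^{B/2}\log(2/\varrho)$. Part (iii) gives $\Risk_n^*\ge c^{-1}\lambda e^{B/2}$. Averaging these three bounds concludes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:est}]
For $r\ge1$ we have $\one\{T\le C\wedge r\}\ge\one\{T\le C\}(1-T)_+$. So \eqref{eq:Vbar} and \eqref{DC} give $\bar V_n\succcurlyeq\lambda A(n-1)I_d$. On $\Omega$, we have $V_n\succcurlyeq\bar V_n/2$ and $\|\theta_{n+1}-\theta^*\|_{V_n}^2\le6ab^3$. This proves the claim, which is invariant under the rescaling of $x$ and $\theta$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:var}]
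(i) For $j\ge1$, let $n_j$ be the largest integer with $d\log(1+\lambda n_j)\le2^j\mathcal R$. Let $j(t)$ be the first $j$ with $n_j\ge t$. At time $t$, play the prediction of SurvRidge tuned for horizon $n_{j(t)}$ and failure probability $2^{-j(t)}\varrho$. By Theorem~\ref{thm:main} and a union bound, with probability at least $1-\varrho$ the $j$-th version has $\Risk_{n_j}\le c_\eps2^j\mathcal R$ for every $j$. The terms of \eqref{eq:risk} are nonnegative, so the combined algorithm has
\[\Risk_n\le c_\eps\sum_{j\le j(n)}2^j\mathcal R\le c_\eps\big(\mathcal R+d\log(1+\lambda n)\big).\]

(ii) On the event of Theorem~\ref{thm:main} no switch occurs. On an arbitrary sequence, if the switch occurs after round $m$, then
\[\Reg_m\le\Reg_{m-1}+\ell_m(\theta_m)-\min_\Theta\ell_m\le\mathcal B(n)+2GD.\]
The total regret is at most $\Reg_m$ plus the regret on rounds $m+1,\ldots,n$.
\end{proof}

\end{document}
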